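\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[example]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dW}{d_{\mathrm W}}
\newcommand{\dF}{d_{\mathrm F}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Binary regressors in high-dimensional random coefficient models: Identification and minimax estimation of the slope distribution}
\author{Claude}
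\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear random coefficient regression with bounded slopes and $p$ regressors, each of which may take as few as two values. Finite support does not identify the distribution of the slopes, and binary regressors do not even identify their variances. We show that the whole distribution can nevertheless be recovered as $p$ grows, unless its entropy is proportional to $p$. First, we bound the Wasserstein distance between observationally equivalent distributions by the rate-distortion function of one of them and, for binary regressors, the difference of their total variances. This yields a necessary and sufficient condition for stable asymptotic identification, which is the same for every fixed number of support points. Next we prove a dimension-free oracle inequality for a minimum distance estimator with a trace penalty. If $N$ direct observations of the slopes would approximate their distribution to a fixed accuracy, and $\log N$ is small compared to $p$, then $pN^{O(1)}$ observations of the regression achieve this accuracy up to a constant factor. Finally, we determine the minimax rates over entropy classes and over approximate factor models. The estimator attains them all simultaneously.
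\end{abstract}

\section{Introduction}

In factorial and conjoint experiments, in genetics and in survey data, a response often depends on many explanatory variables with only two or three values each. Their effects vary between individuals. One would like to know which effects are random, how large a share of the population is harmed by a treatment, and whether the population splits into types. These are questions about the distribution of the effects.

The standard framework is the random coefficient model
\begin{equation}\label{eq:model}
Y=B_0+W^\top B,
\end{equation}
where the regressors $W\in\R^p$ are independent of the coefficients $(B_0,B)\in\R\times\R^p$. The intercept $B_0$ contains the error term and may depend on the slopes $B$ in any way. We write $Q$ for the distribution of $(B_0,B)$ and $\nu$ for that of $B$.

Means and variances in model \eqref{eq:model} were studied by \citet{HH68} and \citet{Sw70}, and nonparametric inference goes back to \citet{BH92} and \citet{BM94}. Density estimators were analyzed by \citet{HKM10} and \citet{HM20} for heavy-tailed regressors, and by \citet{GG22} for regressors which vary over a box. \citet{LYH25} obtain rates in the sliced Wasserstein distance for continuous designs, and \citet{JG21} study maximum likelihood under normal errors. In these papers the dimension is fixed and recovery of $\nu$ rests on an infinite support of $W$.

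Finite support was taken up by \citet{HH25}. They show that a Cartesian product with three points in each coordinate identifies the covariance matrix of the coefficients, whereas a single binary regressor destroys identification of every full-rank covariance matrix. Regarding the full distribution as out of reach, they concentrate on second moments and select the random coefficients with the adaptive LASSO. \citet{BP26} characterize the supports which identify the moments of a given order, and describe the identified set of these moments otherwise.

In this paper we show that a large number of regressors makes up for their lack of variation. Suppose that the slopes lie in $[-1,1]^p$ and that the population consists of $K$ types, with arbitrary positions and weights. If each regressor has three support points, then every distribution $\nu'$ on $[-1,1]^p$ which is compatible with the data, discrete or not, satisfies
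\[
p^{-1}\dW^2(\nu,\nu')\le 16\,p^{-1}\log K ,
\]
where $\dW$ is the Wasserstein distance of order two. For binary regressors the same holds, with $32$ in place of $16$, if the total variance of $\nu'$ does not exceed that of $\nu$. For an arbitrary $\nu$, the rate-distortion function takes the place of $\log K$. The resulting condition, entropy of order $o(p)$, is also necessary if identification is to survive small perturbations. Moreover, although the support has at least $2^p$ points, a sample of size $n\gg p$ suffices to estimate any distribution of bounded entropy consistently. If $\nu$ has entropy at most $R\geq 1$ and $n\ge p^2$, the minimax risk for the loss $p^{-1}\dW^2$ is of exact order $\min\{1,R/p+R/\log n\}$. We know of no earlier result which recovers a nonparametric class of joint distributions of dependent slopes from binary regressors.

Our argument connects model \eqref{eq:model} with mixtures of product distributions, for which \citet{AMR09} prove identifiability of generic $K$-component mixtures from about $2\log_2K$ binary coordinates, and \citet{GJMRS23} give sample bounds under a separation condition. Approximate identification from many coordinates is known for item response models with a scalar trait \citep{Do01}, and \citet{LRSS15} learn mixing measures on a low-dimensional subspace in transportation distance. Our bounds require neither genericity, separation nor linear structure, and they restrict the complexity of only one of the two distributions compared. The proofs borrow exponentially weighted prediction \citep{CL06}, the self-supervision identity of \citet{BR19}, and the principle of minimum trace factor analysis \citep{SCPW12}.

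Section \ref{sec:ident} deals with identification and Section \ref{sec:est} with estimation. All proofs are in Section \ref{sec:proofs}.

We use the following notation. The Euclidean norm is $\|\cdot\|$, the covariance matrix of $\nu$ is $\Sigma_\nu$, and $\dW^2(\nu,\nu')$ is the infimum of $\E\|B-B'\|^2$ over all couplings of $B\sim\nu$ and $B'\sim\nu'$. Primed symbols always refer to a second distribution $Q'$. Further, $\dTV$ is the total variation distance and $I(\cdot\,;\cdot)$ is mutual information, with natural logarithms. For $S\subseteq\{1,\dots,p\}$ we put $\mu_S=\E\prod_{j\in S}B_j$.

\section{Identification of the slope distribution}\label{sec:ident}

Let $\G=\G_1\times\dots\times\G_p$ be a grid with $|\G_j|=m_j\ge2$. We call $Q$ and $Q'$ \emph{equivalent on $\G$} if $B_0+w^\top B$ has the same distribution under both for every $w\in\G$. We write $\nu\sim_\G\nu'$ if $\nu$ and $\nu'$ are the slope distributions of such a pair. If the support of $W$ contains $\G$, then every $\nu'$ which is compatible with the distribution of $(Y,W)$ satisfies $\nu\sim_\G\nu'$. No moment conditions on the intercept are needed in the theorems of this section.

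\begin{example}\label{ex:basic}
Let $\G=\{-1,1\}^p$, $\gamma>0$, and let $\eta_1,\dots,\eta_r$, $r\le p$, be independent uniform signs. The two specifications
\[
B_0=\gamma(\eta_1+\dots+\eta_r),\quad B=0,\qquad\text{and}\qquad B_0'=0,\quad B'=\gamma(\eta_1,\dots,\eta_r,0,\dots,0)^\top
\]
are equivalent on $\G$, and $\dW^2(\nu,\nu')=r\gamma^2$. Thus noise can be moved from the intercept into the slopes. However, affecting a fixed proportion of the slopes in this way takes exponentially many types.
\end{example}

\subsection{Identification of mixed moments}

We first determine which features of $\nu$ are identified exactly.

\begin{theorem}\label{th:moments}
Let $\nu$ and $\nu'$ be distributions on $[-\gamma,\gamma]^p$.
\begin{enumerate}
\item If $\nu\sim_\G\nu'$, then
\begin{equation}\label{eq:reduced}
\E\big[B_1^{k_1}\cdots B_p^{k_p}\big]=\E\big[(B_1')^{k_1}\cdots (B_p')^{k_p}\big]\qquad\text{whenever } 0\le k_j<m_j\text{ for all }j.
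\end{equation}
\item Conversely, if \eqref{eq:reduced} holds, then for every $\epsilon\in(0,1)$ there is a distribution $\varrho$ on $[-\gamma,\gamma]^p$ such that $(1-\epsilon)\nu+\epsilon\varrho\sim_\G(1-\epsilon)\nu'+\epsilon\varrho$.
\end{enumerate}
\end{theorem}

Hence a functional of $\nu$ which is continuous in total variation is identified if and only if it depends only on the moments in \eqref{eq:reduced}. The first part is elementary and is closely related to the rank conditions of \citet{HH25} and \citet{BP26}. What matters here is that it restricts each exponent separately. Binary regressors miss $\E B_1^2$, but they identify all $2^p$ moments $\mu_S$.

\subsection{Size of the identified set}

We measure the complexity of $\nu$ by
\[
\Delta_\nu(\theta)=\inf_Z\Big\{\E\|B-Z\|^2+\theta\,I(B;Z)\Big\},\qquad\theta>0,
\]
where $Z$ ranges over all random vectors in $\R^p$ defined jointly with $B\sim\nu$. This is the Lagrangian form of the rate-distortion function. Let $K_\nu(\epsilon)$ be the least number of atoms of a distribution within $\dW$-distance $\epsilon$ of $\nu$. Then
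\begin{equation}\label{eq:quant}
\Delta_\nu(\theta)\le\epsilon^2+\theta\log K_\nu(\epsilon).
\end{equation}

\begin{theorem}\label{th:diam}
Suppose that $m_j\ge m\ge2$ for all $j$, and let $\nu\sim_\G\nu'$ be distributions on $[-\gamma,\gamma]^p$. With $\Delta=\Delta_\nu\big(8\gamma^2/(m-1)\big)$ we have
\[
\dW(\nu,\nu')\le\sqrt{\Delta}+\sqrt{\Delta+\tr\Sigma_{\nu'}-\tr\Sigma_\nu}\,.
\]
In particular, $\dW^2(\nu,\nu')\le4\Delta$ if $m\ge3$, or if $m=2$ and $\tr\Sigma_{\nu'}\le\tr\Sigma_\nu$.
\end{theorem}

\begin{remark}[Binary regressors]
If both distributions have at most $K$ atoms, we may apply the theorem with $\nu$ the one of larger total variance, and obtain $\dW^2(\nu,\nu')\le32\gamma^2\log K$. By Example \ref{ex:basic} this order is sharp for $2\le K\le2^p$. In that example $\Delta=0$ and the inequality of the theorem is an equality, so the trace term cannot be omitted. For $\G=\{-1,1\}^p$ the difference of the traces is at most $\var(B_0)$, because the average of $\var(B_0+w^\top B)$ over $w\in\G$ equals $\var(B_0)+\tr\Sigma_\nu$. However large the noise, the term disappears if one selects the compatible distribution of least total variance.
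\end{remark}

\subsection{A necessary and sufficient condition}

Fix $m\ge2$. For each $p$ let $\G$ be a grid with $m$ points in each coordinate, and let $\nu_p$ be a distribution on $[-1,1]^p$. We ask for identification which tolerates both a small perturbation of the population and a conservative bound on the slopes. Call $(\nu_p)$ \emph{stably identified} if, for every $L\ge1$ and all sequences $\tilde\nu_p\sim_\G\nu_p'$ of distributions on $[-L,L]^p$ with $\tr\Sigma_{\nu_p'}\le\tr\Sigma_{\tilde\nu_p}$,
\[
\dW^2(\tilde\nu_p,\nu_p)=o(p)\qquad\text{implies}\qquad\dW^2(\nu'_p,\nu_p)=o(p).
\]
For $m\ge3$ the condition on the traces holds automatically.

\begin{theorem}\label{th:iff}
For every $m\ge2$, the sequence $(\nu_p)$ is stably identified if and only if
\begin{equation}\label{eq:subexp}
\log K_{\nu_p}(\epsilon\sqrt p)=o(p)\qquad\text{for every }\epsilon>0.
\end{equation}
\end{theorem}

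Condition \eqref{eq:subexp} does not involve $m$. It holds for $e^{o(p)}$ types and for covariance matrices of rank $o(p)$. It also holds for nonlinear factor models $B_j=f_j(U)$, where $U\in[0,1]^r$ has any distribution, $r=o(p)$, and the $f_j$ are uniformly Lipschitz for the maximum norm. When \eqref{eq:subexp} fails, the proof shows that a perturbation of exponentially small mass destroys identification along a subsequence.

\section{Minimax estimation by penalized minimum distance}\label{sec:est}

We observe independent copies $(Y_i,W_i)$, $i=1,\dots,n$, of $(Y,W)$. It is now convenient to scale the response to be of order one. For $\kappa\ge1$ and $p^{-1/2}\le\gamma\le1$, let $\Q$ be the set of all $Q$ under which
\[
\|B\|\le1,\qquad \max_j|B_j|\le\gamma,\qquad \E\exp(B_0^2/\kappa^2)\le2 .
\]
Slopes in $[-1,1]^p$ correspond to $\gamma=p^{-1/2}$ after dividing $Y$ by $\sqrt p$. The noise may be as large as the combined effect of all regressors. For a polynomial $P$ on $\R^p$ let $P_S$ denote the coefficient of $\prod_{j\in S}w_j$.

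\begin{assumption}[Design]\label{ass}
The distribution of $W$, which need not be known, satisfies:
\begin{enumerate}
\item[(A1)] $\E\exp\big((v^\top W)^2/\kappa^2\big)\le2$ whenever $\|v\|\le1$;
\item[(A2)] for some $c_0>0$, all $k\ge1$ and all polynomials $P$ of degree at most $k$,
\[
\E P(W)^2\ge c_0^k\sum_{|S|=k}P_S^2 .
\]
\end{enumerate}
\end{assumption}

Condition (A2) is a higher-order version of the eigenvalue condition of \citet{HH25}. Since it involves only square-free monomials, it admits binary regressors.

\begin{proposition}\label{prop:design}
Suppose that (A1) holds and that, conditionally on some random element, the coordinates of $W$ are independent with variances at least $c_0$. Then (A2) holds.
\end{proposition}

This covers independent, centered and bounded regressors with variances bounded below, and centered normal vectors whose covariance eigenvalues are bounded above and below. It also covers any sub-Gaussian vector of signs whose entries are flipped independently with a small fixed probability.

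Put $F_Q(u\mid w)=Q(B_0+w^\top B\le u)$, let $\omega$ be the standard Cauchy distribution, and set
\[
M_n(Q)=\frac1n\sum_{i=1}^n\int\big(\one\{Y_i\le u\}-F_Q(u\mid W_i)\big)^2\,\omega(du)+\rho_n\,\E_Q\|B\|^2,\qquad\rho_n=(p/n)^{1/4}.
\]
Let $\widehat Q_n\in\Q$ be measurable with $M_n(\widehat Q_n)\le\inf_\Q M_n+\rho_n^2$, and let $\widehat\nu_n$ be its slope distribution. Since $M_n$ is weakly continuous, $\widehat Q_n$ can be chosen from a countable dense subset of $\Q$. The first term is a minimum distance criterion in the spirit of \citet{BM94}. The second acts as a LASSO penalty on the second moments of the slopes and resolves the ambiguity in Example \ref{ex:basic}.

From now on $c,C>0$ denote constants which depend only on $\kappa$ and $c_0$, and in Theorem \ref{th:minimax} also on $m$.

\subsection{Stability and an oracle inequality}

The observable discrepancy between two specifications is measured by
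\[
\dF^2(Q,Q')=\E\int\big(F_Q(u\mid W)-F_{Q'}(u\mid W)\big)^2\,\omega(du).
\]
Let $T_r(\nu)$ be the sum of all but the $r$ largest eigenvalues of $\Sigma_\nu$, and for $\lambda>0$ define
\begin{equation}\label{eq:Psi}
\Psi_\nu(\lambda)=\min\bigg\{\Delta_\nu\Big(\gamma^2+\frac1\lambda\Big),\ \min_{1\le r\le p}\Big(T_r(\nu)+r\gamma^2+\frac{r^2}{\lambda^2}\Big)\bigg\}.
\end{equation}

\begin{theorem}[Dimension-free stability]\label{th:stab}
Let Assumption \ref{ass} hold. If $Q,Q'\in\Q$ and $\dF(Q,Q')\le e^{-\lambda}$ for some $\lambda\ge1$, then
\[
\dW^2(\nu,\nu')\le C\Big(\Psi_\nu(\lambda)+\big(\E\|B'\|^2-\E\|B\|^2\big)_++e^{-\lambda/8}\Big).
\]
\end{theorem}

\begin{theorem}[Oracle inequality]\label{th:oracle}
Let Assumption \ref{ass} hold. For all $n>p$ and all $Q\in\Q$,
\[
\E\,\dW^2(\widehat\nu_n,\nu)\le C\Big(\Psi_\nu\big(\log(n/p)\big)+(p/n)^c\Big).
\]
\end{theorem}

We can now compare the regression with the experiment in which the slopes themselves are observed.

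\begin{corollary}\label{cor:direct}
Let Assumption \ref{ass} hold, and let $Q\in\Q$, $N\ge2$ and $\epsilon\in(0,1]$. Suppose that the empirical distribution $\bar\nu_N$ of $N$ independent draws from $\nu$ satisfies $\E\,\dW^2(\bar\nu_N,\nu)\le\epsilon^2$, and that $\gamma^2\log N\le\epsilon^2$. Then
\[
\E\,\dW^2(\widehat\nu_n,\nu)\le C\epsilon^2\qquad\text{for all } n\ge p\,N^{1/\epsilon^2}.
\]
\end{corollary}

Indeed, $K_\nu(\epsilon)\le N$, so \eqref{eq:quant} gives $\Psi_\nu(\log(n/p))\le3\epsilon^2$, while $(p/n)^c\le2^{-c/\epsilon^2}\le C\epsilon^2$.

\begin{remark}[Selecting the random coefficients]
Let $\sigma_j$ and $\widehat\sigma_j$ be the standard deviations of the $j$th slope under $\nu$ and $\widehat\nu_n$. Then $\sum_j(\widehat\sigma_j-\sigma_j)^2\le\dW^2(\widehat\nu_n,\nu)$. If each nonzero $\sigma_j$ is at least $a/\sqrt p$, thresholding at $a/(2\sqrt p)$ therefore misclassifies at most a proportion $4\dW^2(\widehat\nu_n,\nu)/a^2$ of the coefficients. For fixed $a$ and $\nu$ of bounded entropy or rank, this tends to zero in probability once $\gamma\to0$ and $n/p\to\infty$. The conclusion is weaker than the sign consistency of \citet{HH25}, but it holds for binary regressors, and their result requires at least $n/p^2\to\infty$.
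\end{remark}

\subsection{Minimax rates}

For $D\ge0$, $R\ge1$ and $r\in\{1,\dots,p\}$ consider the entropy class and the approximate factor class
\begin{align*}
\mathcal E(R,D)&=\big\{Q\in\Q:\ I(B;Z)\le R\text{ and }\E\|B-Z\|^2\le D\text{ for some }Z\big\},\\
\mathcal F(r,D)&=\big\{Q\in\Q:\ T_r(\nu)\le D\big\}.
\end{align*}

\begin{theorem}[Minimax rates]\label{th:minimax}
Let Assumption \ref{ass} hold, and suppose that each $W_j$ takes at most $m$ values, all in $[-\kappa,\kappa]$. For $n\ge\max(p^2,3)$,
\begin{align*}
\inf_{\widehat\nu}\sup_{Q\in\mathcal E(R,D)}\E\,\dW^2(\widehat\nu,\nu)&\asymp\min\Big\{1,\ D+R\gamma^2+\frac{R}{\log n}\Big\},\\
\inf_{\widehat\nu}\sup_{Q\in\mathcal F(r,D)}\E\,\dW^2(\widehat\nu,\nu)&\asymp\min\Big\{1,\ D+r\gamma^2+\frac{r^2}{(\log n)^2}\Big\},
\end{align*}
with constants depending only on $\kappa$, $c_0$ and $m$. The estimator $\widehat\nu_n$ attains both rates for all $R$, $r$ and $D$.
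\end{theorem}

\begin{remark}[The cost of finite support]
The terms with $\gamma^2$ are identification errors and remain for $n=\infty$. If $\gamma=p^{-1/2}$ and $p^2\le n\le\exp(c\sqrt p)$, they are dominated by the terms with $\log n$, and the proof of the lower bounds uses only (A1). In this range, independent binary regressors have the same minimax rates as standard normal ones.
\end{remark}

\begin{remark}
The bounds on the slopes are imposed on all competing distributions, and the estimator uses $\gamma$ and $\kappa$. Minimizing $M_n$ is a convex but infinite-dimensional problem, and we make no claim about its computational cost.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

Throughout, $\varphi$ is a fixed even and infinitely differentiable characteristic function which vanishes outside $[-1,1]$, such as the normalized self-convolution of an even bump function. The corresponding density is a Schwartz function with mean zero.

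\subsection{Proofs for Section \ref{sec:ident}}

\subsubsection*{Proof of Theorem \ref{th:moments}}

Write $\G_j=\{w_{j0},\dots,w_{j,m_j-1}\}$. For $0\le k<m_j$ and $t\ne0$, let $e_{jk}(b,t)$ be $k!(\ii t)^{-k}$ times the divided difference of $w\mapsto e^{\ii tbw}$ at $w_{j0},\dots,w_{jk}$. The Hermite--Genocchi formula gives
\begin{equation}\label{eq:HG}
e_{jk}(b,t)=b^k\,\E\exp(\ii tb\,\Theta_{jk}),
\end{equation}
where $\Theta_{jk}$ is a convex combination of these points with weights uniform on the simplex. Formula \eqref{eq:HG} extends $e_{jk}$ smoothly to $t=0$, with $e_{jk}(b,0)=b^k$.

\begin{lemma}\label{lem:construct}
Let $\nu,\nu'$ have compact support and let $\mathcal Z=\prod_j\mathcal Z_j$ be a grid with $|\mathcal Z_j|=m_j$. For $z\in\mathcal Z$ put $c_z=\int\prod_j\ell_{j,z_j}(b_j)\,(\nu-\nu')(db)$, where the $\ell_{j,x}$, $x\in\mathcal Z_j$, are the Lagrange basis polynomials of $\mathcal Z_j$. For every $\delta>\frac12\sum_z|c_z|$ there are nonnegative measures $\alpha,\alpha'$ on $\mathcal Z$, each of mass $\delta$, such that $\alpha'(\{z\})-\alpha(\{z\})=c_z$ and
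\[
\frac{\nu+\alpha}{1+\delta}\sim_\G\frac{\nu'+\alpha'}{1+\delta}.
\]
\end{lemma}

\begin{proof}
The matrix $(e_{jk}(x,t))_{k<m_j,\,x\in\mathcal Z_j}$ is a Vandermonde matrix at $t=0$. Hence there is $t_0>0$ such that it is invertible for $|t|<t_0$ and all $j$. The equations
\[
e_{jk}(b,t)=\sum_{x\in\mathcal Z_j}\ell_{j,x}(b,t)\,e_{jk}(x,t),\qquad 0\le k<m_j,
\]
thus define smooth functions with $\ell_{j,x}(b,0)=\ell_{j,x}(b)$ and $\ell_{j,x}(b,-t)=\overline{\ell_{j,x}(b,t)}$. By Newton's interpolation formula, $e^{\ii tbw}=\sum_x\ell_{j,x}(b,t)e^{\ii txw}$ for $w\in\G_j$. Multiplying over $j$ and integrating, we obtain
\begin{equation}\label{eq:interp}
\int e^{\ii tw^\top b}\,(\nu-\nu')(db)=\sum_{z\in\mathcal Z}c_z(t)\,e^{\ii tw^\top z},\qquad w\in\G,\ |t|<t_0,
\end{equation}
with smooth functions satisfying $c_z(0)=c_z$ and $c_z(-t)=\overline{c_z(t)}$.

For $0<s<t_0$ let $\beta_s$ be the distribution with characteristic function $\varphi(t/s)$. Let $g_{z,s}$ be the real Schwartz function with $\int e^{\ii ty}g_{z,s}(y)\,dy=\varphi(t/s)c_z(t)$. As $s\to0$, we have $\varphi(t)c_z(st)\to c_z\varphi(t)$ in Schwartz space, so a change of scale shows that $\int|g_{z,s}|\to|c_z|$.

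Let $G$ be the signed measure on $\R\times\mathcal Z$ with density $g_{z,s}$ on $\R\times\{z\}$. Its total mass is $\sum_zc_z=0$. For small $s$, its positive and negative parts $G^\pm$ therefore have a common mass less than $\delta$. Add the same point mass in $\R\times\mathcal Z$ to both so that their mass becomes $\delta$. By \eqref{eq:interp}, the Fourier transforms of $\beta_s\otimes\nu+G^-$ and $\beta_s\otimes\nu'+G^+$ agree at $(t,tw)$ for all $t\in\R$ and $w\in\G$. After division by $1+\delta$ these two measures are equivalent on $\G$. Take $\alpha$ and $\alpha'$ to be the marginals of $G^-$ and $G^+$ on $\mathcal Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:moments}]
Equivalent distributions have the same values $\E\exp(\ii t(B_0+w^\top B))$, $w\in\G$. Taking divided differences in each $w_j$, we see that they have the same values $\E[e^{\ii tB_0}\prod_je_{jk_j}(B_j,t)]$ for $t\ne0$. Letting $t\to0$ gives \eqref{eq:reduced} by \eqref{eq:HG} and dominated convergence.

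For the converse, apply Lemma \ref{lem:construct} with $\mathcal Z\subseteq[-\gamma,\gamma]^p$ and $\delta=\epsilon/(1-\epsilon)$. By \eqref{eq:reduced} all $c_z$ vanish. Hence $\alpha=\alpha'$, and we take $\varrho=\alpha/\delta$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:diam}}

Let $B$ take values in $[-h,h]^p$. Its \emph{$h$-rounding} is the random vector $\xi\in\{-h,h\}^p$ whose coordinates are conditionally independent given $B$, with $\E[\xi_j\mid B]=B_j$. Thus
\begin{equation}\label{eq:round}
\Prob(\xi=x)=2^{-p}\,\E\prod_{j=1}^p\Big(1+\frac{x_jB_j}{h^2}\Big)=2^{-p}\sum_Sh^{-|S|}\mu_S\prod_{j\in S}\frac{x_j}h .
\end{equation}
Call a map $g:\{-h,h\}^p\to\R^p$ \emph{sequential} if $g_j(x)$ depends only on $x_1,\dots,x_{j-1}$. For such a map $\E[B_jg_j(\xi)]=\E[\xi_jg_j(\xi)]$, and therefore
\begin{equation}\label{eq:self}
\E\|B-g(\xi)\|^2=\E\|B\|^2+\E\,\phi_g(\xi),\qquad \phi_g(x)=\|g(x)\|^2-2x^\top g(x).
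\end{equation}
So a sequential map which reconstructs $B$ from $\xi$ also reconstructs any other vector whose rounding has the same distribution and whose second moment is no larger. The next lemma provides such a map.

\begin{lemma}\label{lem:predict}
The sequential map $g_j(\xi)=\E[B_j\mid\xi_1,\dots,\xi_{j-1}]$, set to zero on histories of probability zero, satisfies $\E\|B-g(\xi)\|^2\le\Delta_\nu(8h^2)$.
\end{lemma}

\begin{proof}
Put $\theta=8h^2$ and fix $Z$ as in the definition of $\Delta_\nu$. Projecting $Z$ onto $[-h,h]^p$ increases neither term, so we may assume that its distribution $P_Z$ is supported there. Let $f_j(x)$ be the mean of $z_j$ under the probability measure proportional to $\exp(-\sum_{i<j}(x_i-z_i)^2/\theta)\,P_Z(dz)$. The map $f$ is sequential. The function $u\mapsto\exp(-(x_j-u)^2/\theta)$ is concave on $[-h,h]$, because $2(x_j-u)^2\le\theta$ there. Applying Jensen's inequality for each $j$ and multiplying, we get a telescoping product and hence
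\[
\exp\big(-\|x-f(x)\|^2/\theta\big)\ge\int\exp\big(-\|x-z\|^2/\theta\big)\,P_Z(dz).
\]
By the variational formula for the Kullback--Leibler divergence, every distribution $\varrho$ satisfies
\[
\|x-f(x)\|^2\le\int\|x-z\|^2\varrho(dz)+\theta\,\mathrm{KL}(\varrho\,|\,P_Z).
\]
Insert $x=\xi$, let $\varrho$ be the conditional distribution of $Z$ given $B$, and take expectations. Since $\E[\xi_j\mid B,\xi_1,\dots,\xi_{j-1}]=B_j$, the result is
\[
\E\|\xi-B\|^2+\E\|B-f(\xi)\|^2\le\E\|\xi-B\|^2+\E\|B-Z\|^2+\theta I(B;Z).
\]
The claim follows because $g$ has the smallest mean squared error among sequential maps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:diam}]
First let $m=2$. By Theorem \ref{th:moments} and \eqref{eq:round}, the $\gamma$-roundings $\xi$ and $\xi'$ have the same distribution, and $\E B=\E B'$. For the map $g$ of Lemma \ref{lem:predict}, identity \eqref{eq:self} gives
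\[
\E\|B'-g(\xi')\|^2=\E\|B-g(\xi)\|^2+\tr\Sigma_{\nu'}-\tr\Sigma_\nu .
\]
As $g(\xi)$ and $g(\xi')$ have the same distribution, the triangle inequality for $\dW$ proves the bound.

This argument used only the equalities $\mu_S=\mu_S'$. For general $m$, they hold by \eqref{eq:reduced} for the vectors $(B,\dots,B)$ and $(B',\dots,B')$ formed from $m-1$ identical copies. Passing to these vectors multiplies $\dW^2$ and the traces by $m-1$. Copying $Z$ in the same way shows that the new value of $\Delta_\nu(8\gamma^2)$ is at most $(m-1)\Delta$. Dividing by $\sqrt{m-1}$ gives the bound. For $m\ge3$ the two traces agree by \eqref{eq:reduced}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:iff}}

\begin{proof}
Assume \eqref{eq:subexp} and $\dW^2(\tilde\nu_p,\nu_p)=o(p)$. For each $\epsilon>0$ and large $p$ we have $K_{\tilde\nu_p}(2\epsilon\sqrt p)\le K_{\nu_p}(\epsilon\sqrt p)$. Theorem \ref{th:diam} and \eqref{eq:quant} give $\dW^2(\tilde\nu_p,\nu_p')\le16\epsilon^2p+o(p)$, which proves sufficiency.

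For necessity we use a signed version of the soft covering argument of \citet{Wy75}. We may enlarge the grids and assume $m\ge3$, since equivalence on the larger grid implies both equivalence on the smaller one and equality of the traces. If \eqref{eq:subexp} fails, there are $\epsilon,a>0$ with $K_{\nu_p}(\epsilon\sqrt p)>N:=\lceil e^{ap}\rceil$ for infinitely many $p$. For such $p$ let $\bar\nu$ be the empirical distribution of $N$ independent draws from $\nu_p$. Every realization satisfies $\dW(\bar\nu,\nu_p)>\epsilon\sqrt p$.

Take $\mathcal Z_j=\{0,L/(m-1),\dots,L\}$. Since $0$ is a node,
\[
\Lambda=\sum_{x\in\mathcal Z_j}\sup_{|b|\le1}|\ell_{j,x}(b)|\longrightarrow1\qquad\text{as }L\to\infty.
\]
Fix $L\geq 1$ with $\Lambda\le e^{a/4}$. For the pair $\nu_p,\bar\nu$, each $c_z$ in Lemma \ref{lem:construct} is a centered mean of $N$ independent variables. Bounding $\E|c_z|$ by the standard deviation gives
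\[
\E\sum_z|c_z|\le N^{-1/2}\sum_z\prod_j\sup_{|b|\le1}|\ell_{j,z_j}(b)|=N^{-1/2}\Lambda^p\le e^{-ap/4}=:\delta .
\]
Fix a realization with $\sum_z|c_z|\le\delta$. Lemma \ref{lem:construct} yields $\tilde\nu_p\sim_\G\nu_p'$ on $[-L,L]^p$ with $\dTV(\tilde\nu_p,\nu_p)\le\delta$ and $\dTV(\nu_p',\bar\nu)\le\delta$. The corresponding squared Wasserstein distances are at most $4L^2p\delta=o(p)$. Hence $\dW(\nu_p',\nu_p)\ge(\epsilon-o(1))\sqrt p$ along the subsequence. For all other $p$ take $\tilde\nu_p=\nu_p'=\nu_p$.
\end{proof}

\subsection{Proofs for Section \ref{sec:est}}

\subsubsection*{Proof of Proposition \ref{prop:design}}

\begin{proof}
We argue conditionally. Let $a_j$ and $s_j^2\ge c_0$ be the mean and variance of $W_j$. The variables $\chi_S=\prod_{j\in S}(W_j-a_j)/s_j$ are orthonormal. A monomial is orthogonal to $\chi_S$ unless it contains every $W_j$ with $j\in S$. For $|S|=k$, the only such monomial of degree at most $k$ is $\prod_{j\in S}W_j$. Thus $\E[P(W)\chi_S]=P_S\prod_{j\in S}s_j$, and Bessel's inequality gives (A2).
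\end{proof}

\subsubsection*{Proof of Theorem \ref{th:stab}}

The factor $1/k!$ in the following lemma lets us sum over all orders without any dependence on $p$.

\begin{lemma}\label{lem:mom}
Under Assumption \ref{ass} there is $C_1=C_1(\kappa,c_0)\geq 1$ such that for all $Q,Q'\in\Q$ and $k\ge1$,
\[
\sum_{|S|=k}(\mu_S-\mu_S')^2\le\frac{C_1^k}{k!}\,\dF(Q,Q').
\]
\end{lemma}

\begin{proof}
The polynomial $P(w)=\E(B_0+w^\top B)^k-\E(B_0'+w^\top B')^k$ has $P_S=k!(\mu_S-\mu_S')$ for $|S|=k$. With $H=F_Q-F_{Q'}$, integration by parts gives
\[
P(w)=-k\pi\int u^{k-1}(1+u^2)H(u\mid w)\,\omega(du).
\]
Two applications of the Cauchy--Schwarz inequality yield
\[
\E P(W)^2\le k^2\pi^2\,\dF(Q,Q')\Big(\int(1+u^2)^{2k+2}\,\E H(u\mid W)^2\,\omega(du)\Big)^{1/2}.
\]
By (A1) and convexity, $\E\exp(Y^2/(4\kappa^2))\le2$ under both distributions. Hence
\[
\E H(u\mid W)^2\le\Prob(|Y|\ge|u|)+\Prob(|Y'|\ge|u|)\le4e^{-u^2/(4\kappa^2)},
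\]
and the integrand above is at most $(Ck)^{2k+2}$. Since $k^k\le e^kk!$, we obtain $\E P(W)^2\le C^kk!\,\dF(Q,Q')$. Now apply (A2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stab}]
Put $\zeta=(\E\|B'\|^2-\E\|B\|^2)_+$. We treat the two terms in \eqref{eq:Psi} separately.

\emph{The rate-distortion bound.} Let $h^2=\max(\gamma^2,2C_1/\lambda)\le C$, let $\xi,\xi'$ be the $h$-roundings, and let $\tau$ be the total variation distance of their distributions. By \eqref{eq:round}, Parseval's identity on the discrete cube and Lemma \ref{lem:mom},
\[
(2\tau)^2\le\sum_Sh^{-2|S|}(\mu_S-\mu_S')^2\le\exp(-\lambda+C_1/h^2)\le e^{-\lambda/2}.
\]
Take $g$ from Lemma \ref{lem:predict} and stop it by setting $f_j=g_j\one\{g_1^2+\dots+g_j^2\le4\}$. Then $f$ is sequential and $\|f\|\le2$. If $f(\xi)\ne g(\xi)$, then $\|g(\xi)\|>2$, so that $\|B-g(\xi)\|>1\ge\|B\|$. In that case $\|B-f(\xi)\|^2\le\|B-g(\xi)\|^2+\|B\|^2\le2\|B-g(\xi)\|^2$. Consequently
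\[
\E\|B-f(\xi)\|^2\le2\Delta_\nu(8h^2).
\]
Next, $\xi^\top f(\xi)=B^\top f(\xi)+\sum_j(\xi_j-B_j)f_j(\xi)$. The first term is at most $2$ in absolute value. Given $B$, the second is a sum of martingale differences with second moment at most $4h^2$. Thus $\E\phi_f(\xi)^2\le C$, and for the same reason $\E\phi_f(\xi')^2\le C$. A maximal coupling of $\xi$ and $\xi'$ and the Cauchy--Schwarz inequality give $|\E\phi_f(\xi)-\E\phi_f(\xi')|\le C\sqrt\tau$. By \eqref{eq:self},
\[
\E\|B'-f(\xi')\|^2\le2\Delta_\nu(8h^2)+\zeta+C\sqrt\tau .
\]
Under the same coupling $\E\|f(\xi)-f(\xi')\|^2\le16\tau$. The triangle inequality now gives $\dW^2(\nu,\nu')\le C(\Delta_\nu(8h^2)+\zeta+e^{-\lambda/8})$. Finally, $\Delta_\nu$ is nondecreasing and $\Delta_\nu(a\theta)\le a\Delta_\nu(\theta)$ for $a\ge1$, so $\Delta_\nu(8h^2)\le C\Delta_\nu(\gamma^2+1/\lambda)$.

\emph{The spectral bound.} Fix $r$. As $\dW^2\le4$, we may assume $r\le\lambda$. Let the rows of $\Pi\in\R^{d\times p}$ form an orthonormal basis of the span of $\E B$ and of $r$ leading eigenvectors of $\Sigma_\nu$. Then $d\le2r$ and $\E\|B\|^2-\E\|\Pi B\|^2\le T_r(\nu)$. The projection $\Pi^\top\Pi$ has trace $d$ and Frobenius norm $\sqrt d$. Treating its diagonal and off-diagonal entries separately and using Lemma \ref{lem:mom} with $k=2$, we find
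\[
\E\|\Pi B\|^2-\E\|\Pi B'\|^2\le d\gamma^2+C_1\sqrt d\,e^{-\lambda/2}.
\]
It follows that $\E\|B'\|^2-\E\|\Pi B'\|^2\le T_r(\nu)+\zeta+2r\gamma^2+Ce^{-\lambda/8}$. Both vectors are therefore close to the row space of $\Pi$, and it remains to couple $\Pi B$ and $\Pi B'$.

Now let $\xi,\xi'$ be the $\gamma$-roundings. For $v\in\R^p$ we have $\E[e^{\ii v_j\xi_j}\mid B]=\cos(\gamma v_j)+\ii B_j\sin(\gamma v_j)/\gamma$. Since $\sum_{|S|=k}\prod_{j\in S}v_j^2\le\|v\|^{2k}/k!$, Lemma \ref{lem:mom} gives
\begin{equation}\label{eq:cf}
\big|\E e^{\ii v^\top\xi}-\E e^{\ii v^\top\xi'}\big|\le\sum_S|\mu_S-\mu_S'|\prod_{j\in S}|v_j|\le\exp\big(-\lambda/2+\sqrt{C_1}\,\|v\|\big).
\end{equation}
Put $\beta=1/(12+4\sqrt{C_1})$ and $a=\beta\lambda/\sqrt d$. Form $V$ and $V'$ by adding to each coordinate of $\Pi\xi$ and $\Pi\xi'$ an independent variable with characteristic function $\varphi(\cdot/a)$. Then $\E\|V-\Pi B\|^2$ and $\E\|V'-\Pi B'\|^2$ are at most
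\[
s^2:=d\gamma^2+|\varphi''(0)|\,d/a^2\le C\big(r\gamma^2+r^2/\lambda^2\big).
\]
By Fourier inversion over $[-a,a]^d$ and \eqref{eq:cf}, the densities of $V$ and $V'$ differ by at most $(a/\pi)^d\exp(-\lambda/2+\sqrt{C_1}\beta\lambda)$. The ball of radius $2$ in $\R^d$ has volume at most $(3\pi/\sqrt d)^d$, and $(3\beta\lambda/d)^d\le e^{3\beta\lambda}$. So the $L^1$-distance of the densities on this ball is at most $e^{-\lambda/4}$. By Markov's inequality, each density has mass at most $s^2$ outside the ball.

We can therefore couple $(B,V)$ and $(B',V')$ with $\Prob(V\ne V')\le s^2+e^{-\lambda/4}$. If $V=V'$, then $\|\Pi B-\Pi B'\|\le\|V-\Pi B\|+\|V'-\Pi B'\|$, and otherwise $\|\Pi B-\Pi B'\|\le2$. Hence $\E\|\Pi B-\Pi B'\|^2\le8s^2+4e^{-\lambda/4}$, which completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:oracle}}

\begin{proof}
Let $L_n$ be the first term of $M_n$, and let $L(Q')=\E L_n(Q')$ under the true distribution $Q$. Since $F_Q(u\mid W)=\E[\one\{Y\le u\}\mid W]$, we have $L(Q')-L(Q)=\dF^2(Q,Q')$. The function $(\one\{y\le u\}-F_{Q'}(u\mid w))^2$ is the $Q'\otimes Q'$-average of
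\[
\big(\one\{y\le u\}-\one\{b_0+w^\top b\le u\}\big)\big(\one\{y\le u\}-\one\{\tilde b_0+w^\top\tilde b\le u\}\big).
\]
This product is a signed sum of four indicators of intersections of two half-spaces in $(y,w)\in\R^{p+1}$. These sets form a class of VC dimension at most $Cp$. Over a class of VC dimension $v$, the expected uniform deviation of the empirical measure is at most $C\sqrt{v/n}$ \citep[Theorem 8.3.23]{Ve18}. Thus $\Gamma_n=\sup_\Q|L_n-L|$ satisfies $\E\Gamma_n\le C\rho_n^2$.

Let $\widehat\zeta=\E_{\widehat Q_n}\|B\|^2-\E_Q\|B\|^2\in[-1,1]$. The definition of $\widehat Q_n$ implies
\[
\dF^2(Q,\widehat Q_n)+\rho_n\widehat\zeta\le2\Gamma_n+\rho_n^2 .
\]
Therefore $\E\,\widehat\zeta_+\le C\rho_n$ and $\E\,\dF^2(Q,\widehat Q_n)\le C\rho_n$. Put $\lambda=\frac1{16}\log(n/p)$, so that $e^{-\lambda}=\rho_n^{1/4}$. If $\lambda<1$, the claim follows from $\dW^2\le4$. Otherwise apply Theorem \ref{th:stab} on the event $\dF(Q,\widehat Q_n)\le e^{-\lambda}$, whose complement has probability at most $C\rho_n^{1/2}$. Since $\Psi_\nu(\lambda)\le16^2\,\Psi_\nu(\log(n/p))$, the assertion follows.
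\end{proof}

\subsubsection*{Proof of Theorem \ref{th:minimax}}

Put $k_n=\lceil\log_2(2n)\rceil$. Call $Q,Q'\in\Q$ a \emph{$\delta$-pair} if the supports of $\nu$ and $\nu'$ are at distance at least $\delta$, and the two distributions of $(Y,W)$ are within total variation distance $1/(2n)$. The next lemma combines the switching configurations of discrete tomography with moment matching for normal mixtures, as used by \citet{WY20}. Note that (A2) forces $m\ge2$.

\begin{lemma}\label{lem:pairs}
Under the assumptions of Theorem \ref{th:minimax}, in each of the following cases there is a $\delta$-pair whose slope distributions lie in an $r$-dimensional subspace and have at most $(q+1)^r$ atoms.
\begin{enumerate}
\item $1\le r\le\gamma^{-2}$, $q=m$ and $\delta^2=r\gamma^2/(4m^2)$.
\item $1\le r\le p$, $q$ is an integer with $qr\ge10k_n$, and $\delta^2=1/(40q^2)$.
\end{enumerate}
\end{lemma}

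\begin{proof}
Given $s\in\{-1,1\}^r$, let $(\eta_{il})_{i\le r,\,l\le q}$ be uniform on the arrays of signs with $\prod_l\eta_{il}=s_i$ for all $i$, and put $U_i=q^{-1}\sum_l\eta_{il}$. The rows are independent, and any $q-1$ signs in a row are independent and uniform. The vector $U\in[-1,1]^r$ has at most $(q+1)^r$ values. Values of $U_i$ arising from opposite signs $s_i$ differ by at least $2/q$.

\emph{Case 1.} List the values of $W_i$ as $w_{i1},\dots,w_{im}$, with repetitions if necessary. Put $B_i=\gamma U_i/4$ for $i\le r$, $B_i=0$ for $i>r$, and $B_0=-\frac{\gamma}{4m}\sum_{i,l}w_{il}\eta_{il}$. Let $Q$ and $Q'$ correspond to $s=(1,\dots,1)$ and $s=(-1,\dots,-1)$, which gives the stated $\delta$. For $w$ in the support of $W$, at least one sign from each row drops out of
\[
B_0+w^\top B=\frac{\gamma}{4m}\sum_{i,l}(w_i-w_{il})\eta_{il}.
\]
So $(Y,W)$ has the same distribution under $Q$ and $Q'$. The intercept is a sum of $r$ independent centered variables bounded by $\kappa\gamma/4$. By Hoeffding's lemma it has variance proxy $\kappa^2/16$, whence $\E\exp(B_0^2/\kappa^2)\le(7/8)^{-1/2}$. Thus $Q,Q'\in\Q$.

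\emph{Case 2.} A Hamming ball of radius $r/10$ in $\mathbb F_2^r$ has $V\le2^{0.47r}$ points. Choose a subspace $\mathcal C^\perp$ which is maximal among those whose nonzero vectors all have weight greater than $r/10$. By maximality the balls around its points cover $\mathbb F_2^r$, so its dual $\mathcal C$ has at most $V$ elements. Since $V^2<2^r$, some coset $\mathcal C'$ of $\mathcal C$ has Hamming distance greater than $r/10$ from $\mathcal C$. Identify $\mathbb F_2^r$ with $\{-1,1\}^r$, and let $s$ be uniform on $\mathcal C$ under $Q$ and on $\mathcal C'$ under $Q'$.

Let the columns of $A\in\R^{p\times r}$ be the normalized indicator vectors of $r$ disjoint sets of size $\lfloor p/r\rfloor$. Put $B=AU/(4\sqrt r)$, and let $B_0\sim\mathcal N(0,\kappa^2/4)$ be independent of $B$. Then $\|B\|\le1/4$ and $|B_j|\le p^{-1/2}\le\gamma$, so $Q,Q'\in\Q$. The squared distance of the supports is at least $\frac1{16r}\cdot\frac4{q^2}\cdot\frac r{10}=\delta^2$.

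A nonconstant square-free monomial in the $\eta_{il}$ has mean zero unless it consists of complete rows, indexed by the support of a nonzero vector in $\mathcal C^\perp$. Its degree then exceeds $qr/10$. Hence $\nu$ and $\nu'$ share all moments up to order $k_n$. Let $a_j(w)$ be the difference of the $j$th moments of $2w^\top B/\kappa$ under $Q$ and $Q'$, so that $a_j=0$ for $j\le k_n$. Expand the two conditional densities of $2Y/\kappa$ in Hermite polynomials. The Cauchy--Schwarz inequality bounds their $L^1$-distance by $(\sum_{j>k_n}a_j(w)^2/j!)^{1/2}$. By (A1) and $\|B\|\le1/4$ we have $\E\,a_j(W)^2\le8\,j!\,4^{-j}$. The total variation distance for $(Y,W)$ is therefore at most $2^{-k_n}\le1/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
The upper bounds follow from Theorem \ref{th:oracle} and $\dW^2\le4$, because $\log(n/p)\ge\frac12\log n$ and $(p/n)^c\le C/(\log n)^2$.

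For the lower bounds, we \emph{dilute} a $\delta$-pair with weight $\epsilon\in[0,1]$ by multiplying both distributions by $\epsilon$ and adding mass $1-\epsilon$ at $(B_0,B)=0$. The new distributions belong to $\Q$, and their $n$-samples are within total variation distance $1/2$. One of the two original slope supports has distance at least $\delta/2$ from the origin, so the new slope distributions satisfy $\dW^2\ge\epsilon\delta^2/4$. By Le Cam's two-point argument, the minimax risk over any class containing them is at least $\epsilon\delta^2/64$.

Let $r_0=\min\{\lfloor\gamma^{-2}\rfloor,10k_n\}\le p$. Apply Lemma \ref{lem:pairs} with $r_0$ in place of $r$, using case 2 with $q=1$ if $r_0=10k_n$, and case 1 otherwise. We obtain a $\delta$-pair with $\delta\ge c$ and at most $(m+1)^{r_0}$ atoms.

Diluting this pair with $\epsilon=\min(1,D)$ gives $\E\|B\|^2\le D$. The result lies in both classes, so both risks are at least $c\min(1,D)$.

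Diluting it with $\epsilon=\min\{1,R/(4r_0\log(m+1))\}$ gives slope distributions of entropy at most $\log2+R/4\le R$. The result lies in $\mathcal E(R,D)$, with $Z=B$. Since $1/r_0\ge c(\gamma^2+1/\log n)$, the risk over this class is at least $c\min\{1,R\gamma^2+R/\log n\}$.

For $\mathcal F(r,D)$ we use undiluted pairs. Case 1 with dimension $\min(r,\lfloor\gamma^{-2}\rfloor)$ gives the lower bound $c\min(1,r\gamma^2)$. Case 2 with $q=\lceil10k_n/r\rceil$ gives $c\min\{1,r^2/(\log n)^2\}$. Taking the largest of the bounds for each class proves the theorem.
\end{proof}

\end{document}
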